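# Testing Many Linear Forms in Noisy Matrix Completion When the Low-Rank Model May Be Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees on the false discovery rate (FDR) for linear forms of a partially observed matrix rely on a low-rank model. We study what can be discovered when the guarantee must hold for every matrix, assuming only bounded responses and uniform sampling with replacement. For any finite family of one-sided hypotheses, we convert any initial estimator into a procedure with finite-sample FDR control. When the noise variances are bounded below, we characterize the best power of any such procedure, for each family and each matrix, up to constant factors in the signal sizes and an additive term of the order of the FDR level. Our procedure attains this power when the initial estimator is accurate relative to the signals. For entrywise tests on an incoherent $d_1\times d_2$ matrix of rank $r$, with $d_1\ge d_2$ and under conditions on the sample size and singular values, the cost of distrusting the model changes at $(d_2/r)^2$ discoveries, up to logarithmic factors. Well above this number, a procedure that is asymptotically valid for every matrix reproduces the oracle Benjamini–Hochberg list, up to a vanishing shift of the null values. Well below it, we find the exact limiting optimal power for sparse sampling, equal small signals and equal noise variances.

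## 1 Introduction

### 1.1 Matrix completion and model-free inference

A recommender system sees a few noisy ratings and must decide which items, comparisons or group averages to act on. Ma, Du, Xia and Yuan (2023) formulated this task as multiple testing of linear forms. They obtained asymptotic control of false discoveries for an incoherent matrix of exactly low rank, under conditions on the signal strength and on the dependence among tests.

In applications, low rank is a working approximation. The simulations in their supplement show that control can be lost under a full-rank perturbation, and they leave approximate low rank for future work. The assumption may seem unavoidable, since a typical entry is never observed. However, the FDR concerns a list as a whole, and a long list can be checked even when none of its members can. We ask how much power remains when the low-rank model is used to propose discoveries but not to justify them.

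Let $N=d_1d_2$, and let $\mathfrak E$ be the standard basis of $\mathbb R^{d_1\times d_2}$, whose elements we call entries. We observe $n$ independent copies of $(X,Y)$, where

$$X\text{ is uniform on }\mathfrak E,\qquad |Y|\le1. \tag{1}$$

Write $M_e=\mathbb E[Y\mid X=e]$ and $\sigma_e^2=\operatorname{Var}(Y\mid X=e)$. Let $\mathcal F$ be the class of all laws satisfying (1). Thus $M$ may have any rank, and the unknown noise law may vary across entries.

For a finite family $\mathcal H$ of $q$ matrices, we test

$$H_{0T}:\ m_T\le0,\qquad\text{where } m_T=\langle M,T\rangle-\theta_T,\quad T\in\mathcal H .$$

We call $m_T$ the margin. Two-sided questions are handled by including both $(T,\theta_T)$ and $(-T,-\theta_T)$, in which case sign errors count as false discoveries. Let $\mathcal H_1=\{T:m_T>0\}$ and $q_1=|\mathcal H_1|$. For a rejection set $\mathcal R$, put

$$\mathrm{FDP}=\frac{|\mathcal R\setminus\mathcal H_1|}{|\mathcal R|\vee1},\qquad \mathrm{POWER}=\frac{|\mathcal R\cap\mathcal H_1|}{q_1}.$$

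Statements about power assume $q_1\ge1$.

Fix $\alpha\in(0,1/2]$. A possibly randomized procedure is *honest* if $\sup_{P\in\mathcal F}\mathbb E_P\,\mathrm{FDP}\le\alpha$. A sequence of procedures is *asymptotically honest* if this supremum is at most $\alpha+o(1)$.

### 1.2 Overview of the approach

We form a list on one part of the data. On another part we *audit* it, by estimating a quadratic function of $M$ that bounds its FDP. Which lists can be audited is governed by one convex set. Identify matrices with vectors in $\mathbb R^N$, and define

$$\mathcal K_n=\Big\{\Sigma\in\mathbb R^{N\times N}:\ \Sigma\succeq0,\ \ \|\Sigma\|_{\rm F}\le N/n,\ \ \max_e\Sigma_{ee}\le1\Big\}.$$

Up to constants, these are the covariances of random perturbations of $M$ that the data cannot reveal. Such a perturbation gives the form $T$ an additional standard deviation $\|T\|_\Sigma=(T^\top\Sigma T)^{1/2}$. The fraction of signals that stand out against the worst perturbation is

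$$\Pi_n(\kappa)=\min_{\Sigma\in\mathcal K_n}\frac1{q_1}\,\#\big\{T\in\mathcal H_1:\ m_T>\kappa\|T\|_\Sigma\big\}.$$

Our main result is that this fraction is the optimal honest power. For every family $\mathcal H$, every even $n\ge4$, every $\eta\in(0,1)$ and every $P\in\mathcal F$ with $\min_e\sigma_e\ge\sigma>0$,

$$\Pi_n\Big(\frac{56}{\eta\sqrt\alpha}\Big)-2\eta\ \le\ \sup_{\text{honest}}\mathbb E_P\,\mathrm{POWER}\ \le\ \Pi_n\Big(\frac{\sigma^2\eta^3}{432}\Big)+3\alpha+\eta. \tag{2}$$

There are no logarithmic factors, and no conditions on the number, sparsity or dependence of the forms. A procedure that does not know $M$ attains the lower bound whenever its initial estimator is accurate relative to the margins.

For entrywise tests we obtain sharper results. With $q_1$ signals, honest procedures can resolve margins of order $(N/n)^{1/2}q_1^{-1/4}$. This equals the model-based standard error $(rd_1/n)^{1/2}$ when $q_1$ equals

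$$s_*=(d_2/r)^2 .$$

Under the conditions in Section 4, honesty costs asymptotically nothing for lists much longer than $s_*\vee\log^2d_1$. With far fewer than $s_*/\log^2d_1$ signals, it can reduce the power from one to $\alpha$.

### 1.3 Related work

Model-based inference for entries and linear forms was developed by Chen, Fan, Ma and Yan (2019), Xia and Yuan (2021) and Ma and Xia (2024). Choi, Kwon and Liao (2023) allow the working rank to exceed the true rank, and Huang and Gu (2026) treat generalized latent factor models. All of these results assume a low-rank structure. Optimal multiple testing in sequence models is studied by Rabinovich et al. (2020) and Abraham, Castillo and Roquain (2024).

Conformal methods need no structural model (Gui, Barber and Ma, 2023; Jin and Candès, 2023). Their targets are realized outcomes, whereas ours are linear forms of the mean.

The closest works are the following two. Carpentier, Klopp, Löffler and Nickl (2018) use repeatedly sampled entries to build adaptive Frobenius confidence balls. They also show that such adaptation fails without repeats when the noise variance is unknown. Lee and Barber (2021) use repeated covariate values to build distribution-free intervals for a conditional mean at a random point, and they find a fourth-root dependence on the support size. Risk estimation and fourth-root rates for honest confidence sets go back to Li (1989); see also Robins and van der Vaart (2006).

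We borrow these ideas. What is new here is the characterization (2) for arbitrary families, the absence of a first-order power loss for long lists, and the exact power curve for short lists.

Two devices in the proof of (2) come from Banach space theory. The logarithmic program in Algorithm 1 is a finite-dimensional change of density in the spirit of Nikishin and Maurey (Maurey, 1974). The step that makes a Gaussian prior bounded follows the truncation proof of Grothendieck's inequality (Diestel, Jarchow and Tonge, 1995).

### 1.4 Outline of the paper

Section 2 constructs the audit. Section 3 treats general families, and Section 4 treats entries. Section 5 discusses limitations. All longer proofs are in the Supplement.

Throughout, $d=d_1\ge d_2\ge2$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The norms $\|\cdot\|_{\max}$ and $\|\cdot\|_{\ell_1}$ are entrywise. The symbol $A^\dagger$ denotes the pseudoinverse, and $A_+$ is the positive part of a number or a symmetric matrix. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

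## 2 An Approach for Auditing a Single List

Fix an estimate $\widehat M$ and a list $\mathcal S$ on which the estimated margins $\widehat m_T=\langle\widehat M,T\rangle-\theta_T$ are positive. A true null in $\mathcal S$ satisfies $\langle\widehat M-M,T\rangle\ge\widehat m_T$. Hence

$$\mathrm{FDP}(\mathcal S)\le\frac1{|\mathcal S|}\sum_{T\in\mathcal S}\frac{\langle M-\widehat M,T\rangle^2}{\widehat m_T^2}. \tag{3}$$

The right side has the form $D^2$, where $D=\|GM-b\|$ for a known matrix $G$ with $N$ columns and a known vector $b$. We now estimate $D$ for general $G$ and $b$.

Put $h_n(G)=\max_{\Sigma\in\mathcal K_n}\operatorname{tr}(G\Sigma G^\top)$. The constraints $\Sigma_{ee}\le1$ hold strictly at $\Sigma=0$, so Lagrangian duality gives

$$h_n(G)=\min_{W\succeq0\text{ diagonal}}\Big\{\operatorname{tr}W+\frac Nn\big\|(G^\top G-W)_+\big\|_{\rm F}\Big\}\le\frac Nn\|G^\top G\|_{\rm F}. \tag{4}$$

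Take a minimizer $W$, and set $B=(G^\top G-W)_+$ and $G_1=G(B+W)^\dagger B$. The contribution of $G_1$ will be estimated from the data, while that of $G-G_1$ is controlled by the boundedness of $M$. Define

$$Z_k=NY_kG_1X_k-b,\qquad \widehat D=\Big(\frac1{n(n-1)}\sum_{k\ne l}\langle Z_k,Z_l\rangle\Big)_+^{1/2}. \tag{5}$$

**Proposition 1.** *For $n\ge2$, fixed $G$ and $b$, and every $P\in\mathcal F$,*

$$\mathbb E(\widehat D-D)^2\le6h_n(G).$$

## 3 Multiple Tests

### 3.1 Screening and auditing

A few forms that are hard to check can make $h_n(G)$ large for the whole list. The second step below removes them by solving a concave maximization problem.

**Algorithm 1.** The inputs are $\alpha$, a parameter $\eta\in(0,1)$, and two halves $\mathcal D_1,\mathcal D_2$ of the sample. Put $a=\alpha\eta^2/768$.

1. From $\mathcal D_1$, compute by any method an estimate $\widehat M$ and error tolerances $\gamma_T>0$. Let $\mathcal C=\{T:\widehat m_T>8\gamma_T/\sqrt\alpha\}$.
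2. Let $\widehat\Sigma$ maximize $\sum_{T\in\mathcal C}\log(a\widehat m_T^2+\|T\|_\Sigma^2)$ over $\Sigma\in\mathcal K_n$. Let $\mathcal S=\{T\in\mathcal C:\|T\|_{\widehat\Sigma}^2\le a\widehat m_T^2\}$. Return $\emptyset$ if $\mathcal S$ is empty or $|\mathcal S|<\eta|\mathcal C|/2$.
3. Let $G$ have rows $T^\top/(\widehat m_T\sqrt{|\mathcal S|})$ for $T\in\mathcal S$, and let $b=G\widehat M$. Compute $\widehat D$ from $\mathcal D_2$.
4. Return $\mathcal S$ if $\widehat D\le\sqrt\alpha/2$, and $\emptyset$ otherwise.

### 3.2 Theoretical guarantees

**Theorem 1.** *Let $n\ge4$ be even and let $\mathcal H$ be any finite family.*

*(a) Algorithm 1 is honest, whatever method is used in its first step.*

*(b) Let $w$ be the fraction of $T\in\mathcal H_1$ with $m_T\le16\gamma_T/\sqrt\alpha$. On the event*

$$\sum_{T\in\mathcal H}\Big(\frac{|\langle\widehat M-M,T\rangle|}{\gamma_T}-1\Big)_+^2\le\eta q_1, \tag{6}$$

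*we have*

$$\mathbb E[\mathrm{POWER}\mid\mathcal D_1]\ge\Pi_n\Big(\frac{56}{\eta\sqrt\alpha}\Big)-w-2\eta .$$

An inaccurate initial estimate can therefore cost power, but it cannot invalidate the procedure. Condition (6) asks only that the tolerances be correct on average. For entries with a common tolerance $\gamma$, it holds when $\|\widehat M-M\|_{\rm F}^2\le\eta q_1\gamma^2$. Oracle inequalities for approximately low-rank matrices, such as those of Koltchinskii, Lounici and Tsybakov (2011), can thus be used directly.

The converse holds at each individual law, including those with a low-rank mean.

**Theorem 2.** *Let $P\in\mathcal F$ satisfy $\min_e\sigma_e\ge\sigma>0$. For every finite family, every $n$ and every $\eta\in(0,1)$, each honest procedure satisfies*

$$\mathbb E_P\,\mathrm{POWER}\le\Pi_n\big(\sigma^2\eta^3/432\big)+3\alpha+\eta .$$

A term of order $\alpha$ is unavoidable, because rejecting everything with probability $\alpha$ is honest. To deduce (2), run Algorithm 1 with a fixed guess $\widehat M$ that equals the mean of $P$, and with tolerances small enough that $w=0$. This procedure is honest and satisfies (6) under $P$.

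### 3.3 Attaining the bound under the low-rank model

Consider the following working model, with $r$ and $\mu\ge1$ given.

**(LR)** The matrix $M=U\Lambda V^\top$ has rank $r$ and smallest nonzero singular value $\lambda_{\min}$. The rows of $U$ and $V$ have norms at most $\sqrt{\mu r/d_1}$ and $\sqrt{\mu r/d_2}$, respectively.

Entrywise error bounds under such conditions are known; see Chen et al. (2020). We include a version that covers all the noise laws in (1). It uses the generalized Nyström formula (Nakatsukasa, 2020).

**Proposition 2.** *There is a constant $C_0$, depending only on $\mu$, for which the following holds. Put $\gamma(n_0)=C_0\sqrt{rd\log d/n_0}$. From $n_0$ observations one can compute a matrix $\widehat M^{\rm init}$ of rank at most $r$ such that, if (LR) holds and $\lambda_{\min}\ge\gamma(n_0)\sqrt N$, then*

$$\mathbb P\big(\|\widehat M^{\rm init}-M\|_{\max}\le\gamma(n_0)\big)\ge1-d^{-2}.$$

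Combining this with Theorem 1 gives the following.

**Corollary 1.** *Run Algorithm 1 with $\widehat M^{\rm init}$ and $\gamma_T=\gamma(n/2)\|T\|_{\ell_1}$, for nonzero forms $T$. The procedure is honest. If (LR) holds, $\lambda_{\min}\ge\gamma(n/2)\sqrt N$, and every non-null margin exceeds $16\gamma_T/\sqrt\alpha$, then*

$$\mathbb E\,\mathrm{POWER}\ge\Pi_n\big(56/(\eta\sqrt\alpha)\big)-2\eta-d^{-2}.$$

The margin condition has the same form as the strong-signal condition of Ma et al. (2023).

### 3.4 Examples

Suppose that some $\Sigma\in\mathcal K_n$ has $\|T\|_\Sigma^2\ge v$ for all $T\in\mathcal H_1$. Suppose also that the average of $\|T\|_\Sigma^2$ over $\mathcal H_1$ is at most $4v$ for every $\Sigma\in\mathcal K_n$. If $F(x)$ is the fraction of non-null margins exceeding $x$, Markov's inequality gives

$$F\big(2\kappa\sqrt{v/\eta}\big)-\eta\le\Pi_n(\kappa)\le F(\kappa\sqrt v).$$

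Thus $\sqrt v$ is the scale of the smallest margins that can be honestly discovered.

**Entries and group averages.** Let the non-null forms be averages over disjoint sets of $g$ entries. Then

$$v=\min\big\{1,\ N/(ng\sqrt{q_1})\big\}.$$

For the first requirement, take $\Sigma=vg^2\sum_{T\in\mathcal H_1}TT^\top$. The second follows from $\|T\|_\Sigma\le1$ and the Cauchy–Schwarz inequality. Single entries correspond to $g=1$.

**Pairwise comparisons.** For $k$ users, test the signs of all differences $M_{ij}-M_{ij'}$, and suppose there are no ties. Then

$$v=\min\big\{1,\ N/(n\sqrt{kd_2})\big\}.$$

For the first requirement, take $\Sigma$ equal to $v$ times the identity on the entries of those rows. For the second, the sum of $\|T\|_\Sigma^2$ over the non-null comparisons in a row is at most $d_2$ times the trace of $\Sigma$ on that row. Although there are about $kd_2^2/2$ signals, they behave like $kd_2$ entries.

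### 3.5 Testing with one unmodelled factor

The class $\mathcal F$ may appear too demanding. For signals that form a block, however, protection against a single extra factor already forces the same rate.

**Proposition 3.** *Let $\mathcal H$ consist of entries. Suppose that under $P\in\mathcal F$ the matrix $M$ has rank $r$, $\min_e\sigma_e\ge\sigma>0$, and $\mathcal H_1$ is a submatrix with margins at most $\rho\le\sigma^2/2$. Any procedure whose FDR is at most $\alpha$ under all laws in $\mathcal F$ with mean of rank at most $r+1$ satisfies*

$$\mathbb E_P\,\mathrm{POWER}\le3\alpha+\frac{3\rho}{\sigma}\sqrt{\frac nN}\;q_1^{1/4}.$$

## 4 Entrywise Tests and the Cost of Honesty

In this section $\mathcal H\subseteq\mathfrak E$. Limits are taken as $n,d\to\infty$, with $\alpha$ and $\mu$ fixed. Put $\omega=\sqrt{rd/n}$, the scale of the model-based standard error.

### 4.1 Long lists

Bound (3) treats all estimation error as possible bias, and so loses a constant factor. To avoid the loss, we calibrate the error along the tangent space by a normal approximation and audit only the remainder. The first step is inference for a projection parameter, in the sense of Buja et al. (2019).

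For a rank-$r$ matrix $M$, the projection onto its tangent space is

$$\mathcal P_M(A)=A-(I-UU^\top)A(I-VV^\top).$$

Let $t_k=\bar\Phi^{-1}(\alpha k/q)$. Given estimates $x_e$, standard errors $s_e$ and a shift $u$, the Benjamini–Hochberg (1995) list is

$$\mathrm{BH}(x,s;u)=\{e\in\mathcal H:\ x_e-\theta_e-u>t_{\hat k}s_e\}.$$

Here $\hat k$ is the largest $k\in\{1,\dots,q\}$ for which the set defined with $t_k$ has at least $k$ elements. The list then has exactly $\hat k$ elements. It is empty if no such $k$ exists.

**Algorithm 2.** Choose a sequence $\epsilon\to0$, and put $k_0=\epsilon^{-12}(s_*\vee\log^2d)$. Split the sample into $\mathcal D_0,\mathcal D_1,\mathcal D_2$, of sizes $n_0,n_1,n_0$, where $n_0=\lceil\epsilon n\rceil$.

1. Compute $\widehat M^{\rm init}$ from $\mathcal D_0$, and let $\widehat{\mathcal P}$ be its tangent projection. Return $\emptyset$ unless its rank is $r$, $\|\widehat M^{\rm init}\|_{\max}\le2$, and $\max_e\|\widehat{\mathcal P}e\|_{\rm F}^2\le8\mu r/d_2$.
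2. On $\mathcal D_1$, compute
$$\xi_{ke}=\frac N{n_1}\big(Y_k-\langle\widehat M^{\rm init},X_k\rangle\big)\langle\widehat{\mathcal P}e,X_k\rangle,\qquad \widehat M_e=\widehat M_e^{\rm init}+\sum_k\xi_{ke},\qquad \widehat s_e^{\,2}=\sum_k\xi_{ke}^2.$$
Let $\mathcal S=\mathrm{BH}(\widehat M,\widehat s;2\epsilon\omega)$. Return $\emptyset$ if $|\mathcal S|<k_0$.
3. Let $G$ have rows $(e-\widehat{\mathcal P}e)^\top/(\epsilon\omega\sqrt{|\mathcal S|})$ for $e\in\mathcal S$, and let $b=0$. Compute $\widehat D$ from $\mathcal D_2$. Return $\mathcal S$ if $\widehat D\le\epsilon$, and $\emptyset$ otherwise.

We compare the output $\mathcal R$ with the list based on the oracle estimate

$$M^{\rm or}=M+\frac N{n_1}\sum_{k\in\mathcal D_1}\big(Y_k-\langle M,X_k\rangle\big)\mathcal P_M(X_k)$$

and its exact standard deviations $s_e^{\rm or}$. This is the leading term of the model-based estimator of Ma et al. (2023), evaluated on $(1-o(1))n$ observations. Write $\mathrm{BH}^{\rm or}(u)=\mathrm{BH}(M^{\rm or},s^{\rm or};u)$.

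**Theorem 3.** *Suppose that $\omega\log^3d\le\epsilon^5$.*

*(a) Algorithm 2 is asymptotically honest.*

*(b) Suppose also that (LR) holds and $\lambda_{\min}\ge\epsilon^{-4}r\omega\sqrt N\log d$. Then, with probability tending to one, either $|\mathrm{BH}^{\rm or}(3\epsilon\omega)|<k_0$ or*

$$\mathrm{BH}^{\rm or}(3\epsilon\omega)\subseteq\mathcal R\subseteq\mathrm{BH}^{\rm or}(0).$$

Since $\epsilon$ may vanish arbitrarily slowly, the requirements amount to $n\gg rd\log^6d$, $\lambda_{\min}\gg r\omega\sqrt N\log d$, and a list much longer than $s_*\vee\log^2d$. The condition in part (a) involves only known quantities.

When the noise variances are bounded below, the shift $3\epsilon\omega$ is a vanishing fraction of the root mean square of $s^{\rm or}_e$ over all entries. Moreover, $s_*/N=d_2/(r^2d_1)$. The required list is therefore a small fraction of the matrix when the rank is large or the matrix is far from square.

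Gaussian dependence can inflate the FDR of the Benjamini–Hochberg rule (Lei, 2026). The proof of part (a) shows that, asymptotically, this does not happen here for lists of the required length.

### 4.2 Short lists

Put $p=n/N$, and define

$$\Psi_\alpha(c)=\inf_{\alpha<f<1}\Phi\Big(\frac{cf}{1-f}+\Phi^{-1}\Big(\frac\alpha f\Big)\Big),\qquad c\ge0 .$$

Note that $\Psi_\alpha(0)=\alpha$.

**Theorem 4.** *Consider laws in $\mathcal F$ whose non-null entries have margins at most $\rho$ and variances at least $\sigma^2$. Let $\sigma>0$ be fixed, and suppose that $\rho\to0$ and $p\to0$.*

*(a) If $\sigma^{-2}\rho^2p\sqrt{q_1/2}\to c\in[0,\infty)$, then every asymptotically honest procedure has $\limsup\mathbb E\,\mathrm{POWER}\le\Psi_\alpha(c)$.*

*(b) Given $r$, $\mu$ and a sequence $n_0=o(n)$, there is an honest procedure, not depending on $M$, $\rho$ or $\sigma$, with the following property. Suppose the limit in (a) holds with $c>0$, and all non-null margins and variances equal $\rho$ and $\sigma^2$. If (LR) holds, $\lambda_{\min}\ge\gamma(n_0)\sqrt N$ and $\gamma(n_0)=o(\rho)$, then $\mathbb E\,\mathrm{POWER}\to\Psi_\alpha(c)$.*

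*(c) If the $n$ entries are instead drawn without replacement, then every procedure that is asymptotically honest for that design has $\limsup\mathbb E\,\mathrm{POWER}\le\alpha$, whatever the value of $q_1$.*

To see the contrast with Theorem 3, let the conditions of Proposition 2 hold with $n_0=n$, and let all non-null margins equal $3\gamma(n)\to0$. Thresholding the estimated margins at $\gamma(n)$ then recovers $\mathcal H_1$ exactly with probability tending to one. But if $q_1=o(s_*/\log^2d)$, then $c=0$ in part (a). In the setting of Theorem 4, no honest procedure then has limiting power above $\alpha$.

## 5 Concluding Remarks

Under uniform sampling with replacement and bounded responses, FDR control does not need the low-rank model. The set $\mathcal K_n$ determines how much power is lost by not trusting it. Theorems 1 and 2 make no use of the matrix structure, so they also apply to tensors and to initial estimates from any prediction method.

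Theorem 4(c) shows that repeated entries are essential for small entrywise signals. Few are needed: when $p$ is small, a list of $s_*$ entries contains about $(n/rd)^2/2$ entries that are sampled twice.

Several questions remain. The constants in (2) are not sharp, and we have not found the exact optimal power when the list has length of order $s_*$. The convex programs in Algorithm 1 involve $N\times N$ matrices and are assumed to be solved exactly; we have not studied their numerical performance. Unbounded responses and unknown sampling probabilities are not covered.

---

# Supplement

## A Standard Inequalities

Below, $C$ denotes a constant depending at most on $\alpha$ and $\mu$, unless stated otherwise. We use four published results.

**(F1)** (Gebelein, 1941.) If $g_1,g_2$ are jointly Gaussian with correlation $\varrho$, then any square-integrable $f_1(g_1)$ and $f_2(g_2)$ have correlation at most $|\varrho|$ in absolute value.

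**(F2)** (Maurey and Pisier; see Pisier, 1986.) Let $g,\tilde g$ be independent copies of a centered Gaussian vector. If $F$ is smooth and Lipschitz and $\Theta:\mathbb R\to\mathbb R$ is convex, then

$$\mathbb E\,\Theta\big(F(g)-\mathbb EF(g)\big)\le\mathbb E\,\Theta\big(\tfrac\pi2\langle\nabla F(g),\tilde g\rangle\big).$$

**(F3)** (Bernstein's inequality; Tropp, 2012.) Let $A_k$ be independent centered matrices with at most $d$ rows and columns. Suppose $\|A_k\|\le L$, and that $\|\sum\mathbb EA_kA_k^\top\|$ and $\|\sum\mathbb EA_k^\top A_k\|$ are at most $v^2$. Then $\|\sum A_k\|\le C(v\sqrt{\log d}+L\log d)$ with probability at least $1-d^{-10}$. This includes scalars and vectors.

**(F4)** (Zaitsev, 1987.) Let $Z$ be a sum of independent centered vectors in $\mathbb R$ or $\mathbb R^2$, each of norm at most $L$. Let $\Gamma$ be centered Gaussian with the same covariance. For every Borel set $A$, with $x$-neighborhood $A^x$,

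$$\mathbb P(Z\in A)\le\mathbb P(\Gamma\in A^x)+Ce^{-x/(CL)}.$$

The same bound holds with $Z$ and $\Gamma$ exchanged.

## B Proofs of Main Results

### B.1 Proof of Proposition 1

We have $G^\top G\preceq B+W$, so the kernel of $B+W$ lies in that of $G$. Hence $G=G_1+G_2$, where $G_2=G(B+W)^\dagger W$. Moreover,

$$G_1^\top G_1\preceq B(B+W)^\dagger B\preceq B,$$

and likewise $G_2^\top G_2\preceq W$. Since $|M_e|\le1$, we get $\|G_2M\|^2\le\operatorname{tr}W$. With $z=G_1M-b$, it follows that $\big|D-\|z\|\big|\le\sqrt{\operatorname{tr}W}$.

Put $\beta=(N/n)\|B\|_{\rm F}$ and $u=\|z\|^2$. The vectors $Z_k$ have mean $z$ and covariance $\Gamma\preceq NG_1G_1^\top$, so $\|\Gamma\|\le\|\Gamma\|_{\rm F}\le n\beta$. The average $\widehat u$ inside (5) has mean $u$ and variance

$$\frac4nz^\top\Gamma z+\frac2{n(n-1)}\|\Gamma\|_{\rm F}^2\le4\beta u+4\beta^2 .$$

Now $(\widehat D-\sqrt u)^2\le|\widehat u-u|$, and also $(\widehat D-\sqrt u)^2\le(\widehat u-u)^2/u$ when $u>0$. Use the first bound if $u\le5\beta$ and the second otherwise. In both cases, $\mathbb E(\widehat D-\sqrt u)^2\le5\beta$. Therefore

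$$\mathbb E(\widehat D-D)^2\le\big(\sqrt{5\beta}+\sqrt{\operatorname{tr}W}\big)^2\le6(\beta+\operatorname{tr}W)=6h_n(G).\qquad\square$$

### B.2 Proof of Theorem 1

Condition on $\mathcal D_1$. First-order optimality of $\widehat\Sigma$ gives, for every $\Sigma\in\mathcal K_n$,

$$\sum_{T\in\mathcal C}\frac{\|T\|_\Sigma^2}{a\widehat m_T^2+\|T\|_{\widehat\Sigma}^2}\le\sum_{T\in\mathcal C}\frac{\|T\|_{\widehat\Sigma}^2}{a\widehat m_T^2+\|T\|_{\widehat\Sigma}^2}\le|\mathcal C| .$$

On $\mathcal S$, the denominators are at most $2a\widehat m_T^2$. If the algorithm reaches Step 3, then $h_n(G)\le2a|\mathcal C|/|\mathcal S|\le4a/\eta$. Since $\mathcal K_{n/2}\subseteq2\mathcal K_n$, Proposition 1 gives

$$\mathbb E(\widehat D-D)^2\le48a/\eta=\alpha\eta/16. \tag{7}$$

**(a)** By (3), the FDP of the output is at most

$$D^2\,\mathbb I(\widehat D\le\sqrt\alpha/2)\le\big(\sqrt\alpha/2+|\widehat D-D|\big)^2.$$

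By (7), its expectation is at most $(\sqrt\alpha/2+\sqrt\alpha/4)^2\le\alpha$.

**(b)** Put $x_T=|\langle\widehat M-M,T\rangle|/\gamma_T$. By (6), at most $\eta q_1$ forms have $x_T\ge2$. Every true null in $\mathcal C$ is among them, so $|\mathcal C|\le2q_1$.

Let $\kappa=56/(\eta\sqrt\alpha)$, so that $\kappa\ge2/\sqrt a$. Suppose that a form satisfies

$$x_T<2,\qquad m_T>16\gamma_T/\sqrt\alpha,\qquad m_T>\kappa\|T\|_{\widehat\Sigma}.$$

Then $\widehat m_T\ge m_T/2$, and so $T\in\mathcal S$. Hence

$$|\mathcal S\cap\mathcal H_1|\ge q_1\big(\Pi_n(\kappa)-w-\eta\big).$$

We may assume that the right side is at least $\eta q_1$, since otherwise the claim is trivial. The algorithm then reaches Step 3. Using $x^2\le2+2(x-1)_+^2$, we obtain

$$D^2\le\frac\alpha{64|\mathcal S|}\sum_{T\in\mathcal S}x_T^2\le\frac\alpha{32}\Big(1+\frac{\eta q_1}{|\mathcal S|}\Big)\le\frac\alpha{16}.$$

By (7) and Markov's inequality, $\widehat D\le\sqrt\alpha/2$ with probability at least $1-\eta$. The claim follows. $\square$

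### B.3 Proofs of Theorem 2 and Proposition 3

For $\|\Delta\|_{\max}\le\sigma^2/2$, let $P_\Delta$ have density

$$1+\Delta_e(y-M_e)/\sigma_e^2$$

with respect to $P$ at the point $(e,y)$. This density is nonnegative because $|y-M_e|\le2$. Thus $P_\Delta\in\mathcal F$, and its mean matrix is $M+\Delta$.

**Lemma 1.** *Let $\Delta$ be random, with $\|\Delta\|_{\max}\le\sigma^2/2$ and with the same law as $-\Delta$. For an independent copy $\Delta'$, put*

$$Q=\frac nN\sum_e\frac{\Delta_e\Delta_e'}{\sigma_e^2},\qquad \delta^2=\mathbb E\big(\exp(Q)-1\big)_+ .$$

*If a procedure has FDR at most $\alpha$ under $P$ and under each $P_\Delta$, then for every $\mathcal B\subseteq\mathcal H_1$,*

$$\mathbb E_P\,\mathrm{POWER}\le1-\frac{|\mathcal B|}{q_1}+3\alpha+2\delta+\frac1{q_1}\sum_{T\in\mathcal B}\mathbb P\big(|\langle\Delta,T\rangle|<m_T\big).$$

*Proof.* Throughout, $\mathcal H_1$ refers to $P$. Put

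$$V_0=|\mathcal R\setminus\mathcal H_1|,\qquad \phi_T=\mathbb I(T\in\mathcal R)\frac{q_1}{q_1+V_0}\in[0,1].$$

Then $\mathbb I(T\in\mathcal R)\le\phi_T+V_0/(q_1+V_0)$. Since $|\mathcal R|\le q_1+V_0$, the last term is at most the FDP under $P$. Hence

$$\mathbb E_P\,\mathrm{POWER}\le1-\frac{|\mathcal B|}{q_1}+\alpha+\frac1{q_1}\sum_{T\in\mathcal B}\mathbb E_P\phi_T. \tag{8}$$

Let $I_T(\Delta)=\mathbb I(\langle\Delta,T\rangle\le-m_T)$ and $\nu_T=\mathbb EI_T(\Delta)$. Under $P_\Delta$, the FDP is at least $q_1^{-1}\sum_{T\in\mathcal B}\phi_TI_T(\Delta)$.

The likelihood ratio $L_\Delta$ of the whole sample satisfies $\mathbb E_PL_\Delta L_{\Delta'}=(1+Q/n)^n\le\exp(Q)$. Consequently,

$$\mathbb E_P\Big(\mathbb E_\Delta\big[I_T(\Delta)(L_\Delta-1)\big]\Big)^2=\mathbb E\Big[I_T(\Delta)I_T(\Delta')\big((1+Q/n)^n-1\big)\Big]\le\delta^2 .$$

Averaging the FDR constraint over $\Delta$ therefore gives

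$$\alpha\ge\frac1{q_1}\sum_{T\in\mathcal B}\big(\nu_T\,\mathbb E_P\phi_T-\delta\big).$$

By symmetry, $1-2\nu_T=\mathbb P(|\langle\Delta,T\rangle|<m_T)\ge0$. Insert the bound $\mathbb E_P\phi_T\le2\nu_T\mathbb E_P\phi_T+(1-2\nu_T)$ into (8). $\square$

**Lemma 2.** *Let $\zeta,\zeta'$ be independent vectors, both standard Gaussian or both with independent uniform signs. If $\|A\|_{\rm F}\le\lambda\le1/4$, then $\mathbb E(\exp(\zeta^\top A\zeta')-1)_+\le2\lambda$.*

*Proof.* Put $Q=\zeta^\top A\zeta'$, and let $a_j$ be the singular values of $A$. In the Gaussian case,

$$\mathbb E\exp(2Q)=\prod_j(1-4a_j^2)^{-1/2}\le(1-4\lambda^2)^{-1/2}\le1+4\lambda^2 .$$

For signs, the same upper bound follows by applying $\cosh x\le\exp(x^2/2)$ to each vector in turn. Since $\mathbb E\exp(Q)\ge1$, we get $\mathbb E(\exp(Q)-1)^2\le4\lambda^2$. $\square$

**Proof of Theorem 2.** Note that $\sigma\le1$. Put

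$$L=6/\eta,\qquad \varepsilon=\sigma^2/(2L),\qquad \kappa=\varepsilon/L^2=\sigma^2\eta^3/432 .$$

Let $\Sigma_0$ attain $\Pi_n(\kappa)$, and let $\mathcal B=\{T\in\mathcal H_1:m_T\le\kappa\|T\|_{\Sigma_0}\}$. Then $1-|\mathcal B|/q_1=\Pi_n(\kappa)$. We may assume that $\mathcal B$ is nonempty.

*Step 1: an extremal covariance.* Let $\Sigma$ maximize $\sum_{T\in\mathcal B}\log\|T\|_\Sigma^2$ over the compact convex set $\mathcal K_n$. The maximum is finite, because the objective is finite at $\Sigma_0$. First-order optimality gives

$$\frac1{|\mathcal B|}\sum_{T\in\mathcal B}\frac{\|T\|_{\Sigma'}^2}{\|T\|_\Sigma^2}\le1\qquad\text{for all }\Sigma'\in\mathcal K_n. \tag{9}$$

Taking $\Sigma'=\Sigma_0$ shows that the average of $m_T/\|T\|_\Sigma$ over $\mathcal B$ is at most $\kappa$.

*Step 2: a bounded prior.* Draw $g\sim N(0,\Sigma)$, and set

$$\Delta_e=\varepsilon L\sin(g_e/L),\qquad \psi_e=g_e-L\sin(g_e/L).$$

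Then $\Delta=\varepsilon(g-\psi)$ is symmetric, and $\|\Delta\|_{\max}\le\sigma^2/2$.

The variables $\psi_e$ are centered, and $|\psi_e|\le|g_e|^3/(6L^2)$. Since $\Sigma_{ee}\le1$, we have $\mathbb E\psi_e^2\le\Sigma_{ee}/L^4$. By (F1), $|\operatorname{Cov}(\psi_e,\psi_{e'})|\le|\Sigma_{ee'}|/L^4$. Hence $L^4\operatorname{Cov}(\psi)\in\mathcal K_n$. By (9), the average of $\mathbb E|\langle\psi,T\rangle|/\|T\|_\Sigma$ over $\mathcal B$ is at most $L^{-2}$.

If $|\langle\Delta,T\rangle|<m_T$, then

$$\frac{|\langle g,T\rangle|}{\|T\|_\Sigma}\le\frac{m_T/\varepsilon+|\langle\psi,T\rangle|}{\|T\|_\Sigma}.$$

The left side is the absolute value of a standard normal variable, so it is at most $1/L$ with probability at most $1/L$. Markov's inequality bounds the probability that the right side exceeds $1/L$. Together these give

$$\frac1{|\mathcal B|}\sum_{T\in\mathcal B}\mathbb P\big(|\langle\Delta,T\rangle|<m_T\big)\le\frac1L+L\Big(\frac\kappa\varepsilon+\frac1{L^2}\Big)=\frac3L .$$

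*Step 3: the prior is hard to detect.* Let $g'$ generate $\Delta'$. Apply (F2) with $\Theta(x)=(\exp(x)-1)_+$, first in $g$ and then in $g'$. Each time, the conditional mean vanishes because the sine is odd. We obtain

$$\delta^2\le\mathbb E\,\Theta\Big(\frac{\pi^2\varepsilon^2n}{4\sigma^2N}\,\tilde g^\top J\tilde g'\Big).$$

Here $J$ is diagonal, with $J_{ee}=\cos(g_e/L)\cos(g_e'/L)\sigma^2/\sigma_e^2\in[-1,1]$. The vectors $\tilde g,\tilde g'$ are independent $N(0,\Sigma)$ vectors, independent of $J$. Moreover,

$$\|\Sigma^{1/2}J\Sigma^{1/2}\|_{\rm F}^2=\sum_{e,e'}J_{ee}J_{e'e'}\Sigma_{ee'}^2\le(N/n)^2 .$$

Conditionally on $J$, Lemma 2 applies with $\lambda=\pi^2\varepsilon^2/(4\sigma^2)\le\pi^2/(16L^2)$. This gives $2\delta\le3/L$.

Lemma 1 now bounds the expected power by $\Pi_n(\kappa)+3\alpha+6/L$, as claimed. $\square$

**Proof of Proposition 3.** Let $\Delta=\rho\,xy^\top$, where $x$ and $y$ have independent uniform signs on the rows and columns of the block and vanish elsewhere. Then $M+\Delta$ has rank at most $r+1$, and $|\Delta_e|\ge m_e$ on $\mathcal H_1$.

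The variable $Q$ is a bilinear form in the independent signs $x_ix_i'$ and $y_jy_j'$. Its matrix has Frobenius norm at most $\lambda=n\rho^2\sqrt{q_1}/(N\sigma^2)$. If $\lambda\le1/4$, Lemmas 1 and 2 with $\mathcal B=\mathcal H_1$ give the bound $3\alpha+2\sqrt{2\lambda}\le3\alpha+3\sqrt\lambda$. Otherwise the claimed bound exceeds one. $\square$

### B.4 Proof of Theorem 3

Condition on $\mathcal D_0$, and suppose that the algorithm passes Step 1. Take $d$ large. Note that $0\le t_k\le C\sqrt{\log d}$ for $1\le k\le q$.

Since $|\langle\widehat{\mathcal P}e,e'\rangle|\le\|\widehat{\mathcal P}e\|_{\rm F}\|\widehat{\mathcal P}e'\|_{\rm F}$, we have $|\xi_{ke}|\le C\omega^2$. Since $\widehat{\mathcal P}\widehat M^{\rm init}=\widehat M^{\rm init}$, we have $\mathbb E\widehat M=\widehat{\mathcal P}M$. Put $Z=\widehat M-\widehat{\mathcal P}M$ and $v_e^2=\operatorname{Var}Z_e\le\mathbb E\widehat s_e^{\,2}$. Then

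$$\operatorname{Cov}(Z)\preceq9(N/n_1)I\preceq C\omega^2\sqrt{s_*}\,I. \tag{10}$$

Apply (F3) to $\sum_k\xi_{ke}^2$. With probability at least $1-d^{-8}$,

$$\max_e\big|\widehat s_e-(\mathbb E\widehat s_e^{\,2})^{1/2}\big|\le C\omega^2\sqrt{\log d}. \tag{11}$$

If the algorithm reaches Step 3, then $\|G^\top G\|_{\rm F}\le(\epsilon^2\omega^2\sqrt{|\mathcal S|})^{-1}$. By (4) and Proposition 1,

$$\mathbb E\big[(\widehat D-D)^2\mid\mathcal D_0,\mathcal D_1\big]\le6\epsilon^{-3}\sqrt{s_*/k_0}\le6\epsilon^3. \tag{12}$$

**Proof of (a).** We may assume that $k_0\le q$. All bounds below are uniform over $\mathcal F$.

*Step 1: false discoveries caused by bias.* The fraction of $e\in\mathcal S$ with $(\widehat{\mathcal P}M-M)_e>\epsilon\omega$ is at most $D^2$. By (12), these entries contribute at most $(\epsilon+\sqrt{6\epsilon^3})^2=o(1)$ to the FDR.

On the event (11), every other true null in $\mathcal S$ satisfies

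$$Z_e>t_{\hat k}\widehat s_e+\epsilon\omega\ge t_{\hat k}v_e+\epsilon\omega/2 .$$

*Step 2: entries with small variance.* Let $v_0=c_0\epsilon\omega/\sqrt{\log d}$ for a small constant $c_0$, and let $\mathcal J=\{e\in\mathcal H:v_e\ge v_0\}$. By (F3), with probability at least $1-d^{-8}$, we have $Z_e\le\epsilon\omega/2$ for all $e\in\mathcal H\setminus\mathcal J$.

Choose $x=C\omega^2\log d$ so that the error term in (F4) is at most $d^{-5}$ for every pair of coordinates of $Z$. Then $x\le\epsilon\omega/2$. The number of remaining false discoveries is therefore at most $V_{\hat k}$, where

$$V_k=\#\{e\in\mathcal J:Z_e>t_kv_e+x\}$$

for real $k\in[k_0,q]$.

*Step 3: concentration of $V_k$.* Let $\Gamma$ be centered Gaussian with the covariance of $Z$. Put $V_k'=\#\{e\in\mathcal J:\Gamma_e>t_kv_e\}$ and $\nu_k=\mathbb EV_k'\le\alpha k$.

By (10), the correlation matrix $R$ of $(\Gamma_e)_{e\in\mathcal J}$ satisfies

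$$\|R\|\le C\epsilon^{-2}\sqrt{s_*}\log d\le C\epsilon^{10}k_0 .$$

Schur's inequality gives $\|R^{\circ j}\|\le\|R\|$ for every entrywise power $j\ge1$. Let $c_j$ be the coefficients of $\mathbb I(\cdot>t_k)$ in the orthonormal Hermite basis. Then

$$\operatorname{Var}V_k'=\sum_{j\ge1}c_j^2\,\mathbf 1^\top R^{\circ j}\mathbf 1\le\|R\|\,|\mathcal J|\,\bar\Phi(t_k)\le C\epsilon^{10}k_0k .$$

Applying (F4) to pairs gives $\mathbb EV_k^2\le\mathbb EV_k'^2+d^{-1}$. Applying it to single coordinates gives

$$\mathbb EV_k\ge|\mathcal J|\,\bar\Phi(t_k+2x/v_0)-d^{-1}\ge\nu_k\big(1-C\epsilon^4/\log d\big)-d^{-1}.$$

The last step uses $\bar\Phi(t+y)\ge\bar\Phi(t)(1-(1+t)y)$ for $t,y\ge0$, together with $\omega\log^3d\le\epsilon^5$. It follows that

$$\mathbb E(V_k-\nu_k)^2\le C\epsilon^{10}k_0k+C\epsilon^4k^2/\log d .$$

By Markov's inequality,

$$\mathbb P\big(V_k>(\alpha+\epsilon)k\big)\le C\epsilon^8k_0/k+C\epsilon^2/\log d .$$

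Sum this over the $O(\epsilon^{-1}\log d)$ distinct points $k=q\wedge k_0(1+\epsilon)^l$, $l\ge0$. The sum is $O(\epsilon)$. Since $V_k$ is nondecreasing in $k$, with probability $1-O(\epsilon)$ we have $V_k\le(\alpha+\epsilon)(1+\epsilon)k$ for all $k\in[k_0,q]$. Taking $k=\hat k=|\mathcal S|$ proves (a).

**Proof of (b).** Put $\gamma=\gamma(n_0)$ and $\delta=\gamma\sqrt N/\lambda_{\min}$. The assumptions give

$$\gamma\le C\omega\sqrt{\log d/\epsilon},\qquad \delta\le\frac{C\epsilon^{7/2}}{r\sqrt{\log d}} .$$

By Proposition 2, we may work on the event that $E=\widehat M^{\rm init}-M$ satisfies $\|E\|_{\max}\le\gamma$. Then $\|E\|\le\delta\lambda_{\min}$. So $\widehat M^{\rm init}=\widehat U\widehat\Lambda\widehat V^\top$ has rank $r$, and its nonzero singular values are at least $\lambda_{\min}/2$.

*Step 1: the tangent projection.* Write $P_U=UU^\top$ and $P_U^\perp=I-P_U$, and similarly for the other singular subspaces. We have $P_U^\perp\widehat U=P_U^\perp E\widehat V\widehat\Lambda^{-1}$. This matrix has norm at most $2\delta$, and its rows have norms at most $4\delta\sqrt{\mu r/d_1}$. Now

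$$P_{\widehat U}-P_U=P_U^\perp P_{\widehat U}-P_UP_{\widehat U}^\perp ,$$

and the two products have equal spectral norms. So the rows of $P_{\widehat U}-P_U$ have norms at most $6\delta\sqrt{\mu r/d_1}$. The same argument applies to $V$, and therefore

$$\max_e\|(\widehat{\mathcal P}-\mathcal P_M)e\|_{\rm F}\le12\delta\sqrt{\mu r/d_2}. \tag{13}$$

Since $\|\mathcal P_Me\|_{\rm F}^2\le2\mu r/d_2$, the algorithm passes Step 1.

*Step 2: the audit succeeds.* Using $M=MM^\dagger M$, we have

$$M-\widehat{\mathcal P}M=P_{\widehat U}^\perp MP_{\widehat V}^\perp=(P_{\widehat U}^\perp E)\,M^\dagger\,(EP_{\widehat V}^\perp).$$

The rows of the first factor have norms at most $C\gamma\sqrt{rd_2}$. The columns of the last have norms at most $C\gamma\sqrt{rd_1}$. Hence

$$\|M-\widehat{\mathcal P}M\|_{\max}\le Cr\gamma\delta\le C\epsilon^3\omega. \tag{14}$$

Thus $D\le C\epsilon^2$ for every possible list. By (12), the probability of reaching Step 3 and failing the audit is $O(\epsilon)$.

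*Step 3: comparison with the oracle.* Let $\xi_{ke}^{\rm or}$ be the summands of $M_e^{\rm or}-M_e$. They are centered and bounded by $C\omega^2$. By (13),

$$\Big(\sum_k\mathbb E(\xi_{ke}-\xi_{ke}^{\rm or})^2\Big)^{1/2}\le\sqrt{\frac N{n_1}}\Big(\gamma\|\widehat{\mathcal P}e\|_{\rm F}+\|(\widehat{\mathcal P}-\mathcal P_M)e\|_{\rm F}\Big)\le C\omega(\gamma+\delta).$$

By Minkowski's inequality, this also bounds $|(\mathbb E\widehat s_e^{\,2})^{1/2}-s_e^{\rm or}|$. Combine it with (F3), (11) and (14). With probability tending to one, for all $e$,

$$|\widehat M_e-M_e^{\rm or}|+t_1|\widehat s_e-s_e^{\rm or}|\le C\omega\big(\epsilon^3+(\gamma+\delta)\sqrt{\log d}+\omega\log d\big)\le\epsilon\omega .$$

For each $k$, the sets defining the three lists are therefore nested. This gives $\mathrm{BH}^{\rm or}(3\epsilon\omega)\subseteq\mathcal S\subseteq\mathrm{BH}^{\rm or}(0)$, and (b) follows. $\square$

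### B.5 Proof of Theorem 4

**Proof of (a).** Give the procedure a Poisson number of observations, with mean $n+n^{2/3}$. It uses the first $n$ and rejects nothing if there are fewer. This does not increase its FDR and changes its expected power by $o(1)$. The counts $n_e$ at the entries are now independent Poisson variables with mean $p'\sim p$.

Fix $f\in(\alpha,1)$. In this part, constants may depend on $f$ and $\sigma$. Independently for $e\in\mathcal H_1$, let $\Delta_e=-\rho$ with probability $f$, and $\Delta_e=\rho f/(1-f)$ otherwise. Then

$$\mathbb E\Delta_e=0,\qquad \mathbb E\Delta_e^2=\rho^2f/(1-f).$$

Perturb the law at these entries as in Section B.3, which is possible for small $\rho$. Let $\bar P$ be the resulting mixture law of the data.

The likelihood ratio of $\bar P$ is $\prod_{e\in\mathcal H_1}L_e$, where

$$L_e-1=\sum_{j\ge2}\mathbb E[\Delta_e^j]\,H_{e,j}.$$

Here $H_{e,j}$ is the $j$th elementary symmetric polynomial in the values $(Y-M_e)/\sigma_e^2$ observed at $e$. Under $P$, these polynomials are centered and orthogonal, with $\mathbb EH_{e,j}^2=(p'/\sigma_e^2)^j/j!$.

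The terms with $j\ge3$ have total variance $O(q_1\rho^6p^3)=o(1)$. Along any subsequence, we may pass to a further one on which the total variance of the terms with $j=2$ converges. Its limit is $\tau^2$ for some $0\le\tau\le cf/(1-f)$. The fourth moments of these terms sum to $O(q_1\rho^8p^2)=o(1)$.

The array $(L_e-1)$ thus satisfies Lindeberg's condition. Expanding the logarithm gives

$$\sum_e\log L_e\Rightarrow N(-\tau^2/2,\tau^2)\quad\text{under }P. \tag{15}$$

Fix $\eta>0$, and let $A=\{|\mathcal R\cap\mathcal H_1|\ge\eta q_1\}$, where $\mathcal H_1$ refers to $P$. Let $O$ be the number of observed entries of $\mathcal H_1$, so that $\mathbb EO\le p'q_1$.

Under the mixture, each unobserved entry of $\mathcal H_1$ is null with conditional probability $f$ given the data. Entries outside $\mathcal H_1$ remain null. Therefore

$$\mathbb E[\mathrm{FDP}\mid\text{data},\mathcal R]\ge f\Big(\mathbb I(A)-\frac O{\eta q_1}\Big).$$

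Asymptotic honesty gives $\limsup\bar P(A)\le\alpha/f$. By (15) and the Neyman–Pearson lemma,

$$\limsup P(A)\le\Phi\Big(\frac{cf}{1-f}+\Phi^{-1}\Big(\frac\alpha f\Big)\Big).$$

Finally, $\mathbb E\,\mathrm{POWER}\le P(A)+\eta$. Let $\eta\to0$ and minimize over $f$.

**Proof of (c).** Use the same prior. Each entry is observed at most once and $\mathbb E\Delta_e=0$, so the mixture law of the data equals their law under $P$. The preceding FDP bound gives $\limsup P(A)\le\alpha/f$. Let $f\to1$ and $\eta\to0$.

**Proof of (b).** *The procedure.* Compute $\widehat M^{\rm init}$ from $n_0$ observations, and clip its entries to $[-1,1]$ to obtain $\widehat M$. Let

$$\mathcal S=\{e\in\mathcal H:\widehat m_e>\gamma(n_0)\},\qquad \rho_0=\min_{e\in\mathcal S}\widehat m_e .$$

Reject nothing if $\mathcal S$ is empty.

Of the remaining $n'=n-n_0$ observations, use a Poisson number with mean $n'-n'^{2/3}$. Reject nothing if that number exceeds $n'$. This event has probability $o(1)$ and can only reduce the FDR, so we analyze the untruncated Poisson sample.

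Each entry is observed at least twice with some probability $p_2\sim p^2/2$, independently across entries. For such $e\in\mathcal S$, let $R_e,R_e'$ be the first two residuals $Y-\widehat M_e$. For other $e\in\mathcal S$, set both to zero. Put $\ell=p_2|\mathcal S|$, and

$$H=\sum_{e\in\mathcal S}R_eR_e',\qquad \widehat v=\sum_{e\in\mathcal S}(R_eR_e')^2,\qquad \rho_1=\Big(\rho_0+\frac1\ell\sum_{e\in\mathcal S}R_e-\ell^{-1/3}\Big)_+ .$$

Let $\alpha'=\alpha-C_1(\ell^{-1/6}+p_2)$, for a large absolute constant $C_1$. Return $\mathcal S$ if $\alpha'>0$, $\widehat v\ge\sqrt\ell$, and

$$\Phi\big(H/\sqrt{\widehat v}\big)\le\Psi_{\alpha'}\big(\ell\rho_1^2/\sqrt{\widehat v}\big). \tag{16}$$

Otherwise reject nothing.

*Honesty.* Condition on $\widehat M$. We may assume $\alpha'>0$, so that $\ell$ is large and $p_2$ is small. Let $f$ be the fraction of true nulls in $\mathcal S$. We may also assume $f>\alpha'$.

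Put $\Delta_e=M_e-\widehat M_e$, with average $\bar\Delta$ over $\mathcal S$. Then $\mathbb EH=p_2\sum_{e\in\mathcal S}\Delta_e^2$. By Chebyshev's inequality, $\rho_1\le(\rho_0+\bar\Delta)_+$ except with probability $4\ell^{-1/3}$. Work on this event.

Every true null in $\mathcal S$ has $\Delta_e\le-\rho_0$. If $f<1$, Cantelli's inequality for the uniform distribution on $\mathcal S$ gives $\mathbb EH\ge\ell\rho_1^2f/(1-f)$. If $f=1$, then $\rho_1=0$. In both cases, (16) implies

$$H-\mathbb EH\le\sqrt{\widehat v}\,\Phi^{-1}(\alpha'/f). \tag{17}$$

Let $v=\mathbb E\widehat v$. Since $|R_eR_e'|\le4$, we have $\operatorname{Var}\widehat v\le16v$. By the Cauchy–Schwarz inequality, $(1-p_2)v\le\operatorname{Var}H\le v$.

If $v\le\sqrt\ell/2$, then $\mathbb P(\widehat v\ge\sqrt\ell)\le32\ell^{-1/2}$. Otherwise, $|\widehat v/v-1|\le\ell^{-1/6}$ except with probability $32\ell^{-1/6}$, and the Berry–Esseen theorem gives

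$$\sup_z\big|\mathbb P\big(H-\mathbb EH\le z\sqrt{\widehat v}\big)-\Phi(z)\big|\le C(\ell^{-1/6}+p_2) \tag{18}$$

with an absolute constant $C$. By (17), the list is returned with probability at most $\alpha'/f+C(\ell^{-1/6}+p_2)$. Its FDP is $f$, so the conditional FDR is at most $\alpha$ once $C_1\ge C$.

*Power.* On the event of Proposition 2, we have $\mathcal S=\mathcal H_1$ and $\|\Delta\|_{\max}=o(\rho)$. Thus $\ell\sim c^2\sigma^4/\rho^4\to\infty$, and $\ell^{-1/3}=o(\rho)$. It follows that $\alpha'\to\alpha$ and $\mathbb EH=o(\sqrt\ell)$. Also $\rho_1/\rho\to1$ and $\widehat v/(\ell\sigma^4)\to1$ in probability.

Hence $\ell\rho_1^2/\sqrt{\widehat v}\to c$ in probability, and $H/\sqrt{\widehat v}\Rightarrow N(0,1)$ by (18). The function $\Psi_\alpha(c)$ is jointly continuous for $c>0$, because the argument of $\Phi$ in its definition tends to infinity, locally uniformly, at both endpoints. So (16) holds with probability tending to $\Psi_\alpha(c)$. $\square$

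## C Proof of Proposition 2

Constants in this section depend only on $\mu$. Split the $n_0$ observations into two nearly equal parts. Let $Z'$ and $Z$ be the averages of the matrices $NY_kX_k$ over the two parts.

Take the leading $r$ left and right singular vectors of $Z'$. Project their rows onto the Euclidean balls of radii $\sqrt{\mu r/d_1}$ and $\sqrt{\mu r/d_2}$, respectively, to obtain $\widetilde U$ and $\widetilde V$. Define

$$K=\widetilde U^\top Z\widetilde V,\qquad \widehat M^{\rm init}=Z\widetilde VK^\dagger\widetilde U^\top Z .$$

Put $\tau^2=N/n_0$ and $E=Z-M$. The assumption reads $\lambda_{\min}\ge C_0\tau\sqrt{rd\log d}$. Since $\lambda_{\min}\le\sqrt N$, it implies $n_0\ge C_0^2rd\log d$. By (F3), both $\|E\|$ and $\|Z'-M\|$ are at most $C\tau\sqrt{d\log d}$.

For large $C_0$, Wedin's theorem puts the singular vector matrices of $Z'$ within Frobenius distance $1/2$ of rotations of $U$ and $V$. Projecting the rows does not increase these distances. Hence

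$$\|\widetilde U\|,\ \|\widetilde V\|\le\tfrac32,\qquad \|(U^\top\widetilde U)^{-1}\|,\ \|(V^\top\widetilde V)^{-1}\|\le2,\qquad \|K^{-1}\|\le8/\lambda_{\min}.$$

For coordinate vectors $e_i$ and $e_j$, put

$$x_i=e_i-\widetilde U(U^\top\widetilde U)^{-1}U^\top e_i,\qquad y_j=e_j-\widetilde V(V^\top\widetilde V)^{-1}V^\top e_j .$$

Then $x_i^\top M=0$ and $My_j=0$. The matrix $Z-\widehat M^{\rm init}$ is annihilated by $\widetilde U^\top$ on the left and by $\widetilde V$ on the right. Its $(i,j)$ entry therefore equals $x_i^\top(Z-\widehat M^{\rm init})y_j$. Rearranging gives

$$\widehat M_{ij}^{\rm init}-M_{ij}=\langle E,\ e_ie_j^\top-x_iy_j^\top\rangle+(x_i^\top E\widetilde V)\,K^{-1}\,(\widetilde U^\top Ey_j). \tag{19}$$

The vectors $x_i-e_i$ and $y_j-e_j$ have Euclidean norms at most $C\sqrt{r/d_2}$, and their entries are at most $Cr/d_2$ in absolute value. The matrix $e_ie_j^\top-x_iy_j^\top$ obeys the same two bounds, in Frobenius norm and entrywise. Conditionally on $Z'$, (F3) bounds the first term of (19) by

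$$C\tau\sqrt{r\log d/d_2}+C\tau^2r\log d/d_2\le C\sqrt{rd\log d/n_0}.$$

It also gives

$$\|x_i^\top E\widetilde V\|\vee\|\widetilde U^\top Ey_j\|\le C\tau\sqrt{r\log d}+C\tau^2\sqrt{r/d_2}\,\log d\le C\tau\sqrt{r\log d}.$$

The second term of (19) is thus at most $C\tau^2r\log d/\lambda_{\min}\le C\sqrt{rd\log d/n_0}$.

A union bound over all applications of (F3) gives failure probability at most $d^{-2}$. The constants $C$ do not grow with $C_0$, so taking $C_0$ large enough completes the proof. $\square$
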